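# A Cube-Root Law for Dynamic Matrix Completion with Change-Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for dynamic low-rank matrix recovery usually require every segment between change-points to be long enough to be recovered on its own. This paper determines how short the segments can be in matrix completion. We observe $N$ noisy entries of a piecewise constant matrix with larger dimension $d$. The matrices are incoherent of rank at most $R$, the jumps are incoherent of rank at most $r\le R$, and the unknown change-points are at least $m$ observations apart. Up to logarithmic factors, the minimax squared error per entry is

$$\sigma^2\Big(\frac{rd}{m}+\frac{Rd}{N}+\frac{Rr^2d^3}{m^3}\Big)$$

whenever this quantity is below the noise level $\sigma^2$. The first two terms count parameters, while the third comes from the accumulation of errors across jumps. Recovery to within the noise level therefore needs segments of length $R^{1/3}r^{2/3}d$. Separate completion needs $Rd$, and parameter counting suggests $rd$. For arbitrary matrices with rank-one jumps the threshold is $d^{4/3}$. The upper bound is attained in polynomial time, with no assumption on condition numbers or minimal jump size. The lower bound holds even when the change-points are known. We also estimate the number and locations of the change-points.

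**Keywords:** Change-point detection, Matrix completion, Low-rank jumps, Minimax rate

## 1 Introduction

Large matrices of ratings, traffic flows or pixel values are often observed a few entries at a time while they change. A single change is typically much simpler than the matrix itself. For example, Liu et al. (preprint, Figure 1) exhibit low-rank structure in the differences between consecutive video frames. It is natural to ask whether the amount of data needed between changes is governed by the complexity of the matrix or by that of the change.

We study this question in the trace regression model

$$Y_i=\langle X_i,\Theta_i\rangle+\epsilon_i,\qquad i=1,\dots,N, \tag{1.1}$$

where $X_i$ selects one random entry and $\Theta_i\in\mathbb R^{d_1\times d_2}$ is piecewise constant in $i$. Write $d=\max(d_1,d_2)$.

Shi et al. (2024) estimate change-points in trace regression by combining nuclear norm penalization with a grid search. Liu et al. (preprint) accelerate that procedure by alternating proximal updates with change-point updates. Both fit a separate matrix to each segment, so rank-$R$ matrices require segments of length at least of order $Rd$. Liu et al. leave matrix completion with change-points as a direction for future work.

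A jump of rank $r$ adds only about $rd$ parameters. One might therefore expect segments of length about $rd$ to suffice. We show that this is false for matrix completion, and we find the correct length. The contributions are as follows.

First, we give a polynomial-time algorithm that recovers the matrix in every segment to within the noise level once the spacing exceeds $R^{1/3}r^{2/3}d$ and $N$ exceeds $Rd$, up to logarithmic factors (Theorem 3.1). It needs no long segment and no initial estimate. In the unrestricted case $R=d_1=d_2$ with bounded $r$, a segment can reveal only about a fraction $d^{-2/3}$ of the entries of a full-rank matrix, and that matrix is still recovered.

Second, we prove a matching lower bound (Theorem 3.2). If the spacing is a factor $\Lambda$ below the threshold, every estimator amplifies the noise variance by a factor of order at least $\Lambda^3$, however large $N$ is.

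Third, we estimate the number and locations of the change-points with these short segments (Theorem 4.1). The jumps turn out to be estimable at the parameter-counting rate even when the matrices are not.

**Table 1: Segment length for recovery to within the noise level, up to logarithmic factors**

| Approach | General ranks | $R=d_1=d_2$, bounded $r$ | Status |
|---|---|---|---|
| Separate completion | $Rd$ | $d^2$ | Sufficient |
| Parameter count | $rd$ | $d$ | Not sufficient when $R\gg r$ |
| This paper | $R^{1/3}r^{2/3}d$ | $d^{4/3}$ | Necessary and sufficient |

### 1.1 Related works

The incoherence condition used here is that of Candès and Recht (2009). Order-optimal sample sizes for static completion are given by Yan et al. (2026); see also Hariri (2026). Without incoherence, noisy error bounds involve the size of the entries as well as $\sigma$ (Koltchinskii et al., 2011). With incoherence, the error is proportional to $\sigma$ and matches the parameter count (Chen et al., 2020, for bounded rank and condition number). Theorem 3.2 shows that this agreement with the parameter count breaks down in the presence of change-points.

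Xu and Davenport (2016) and Chen et al. (2023) pool observations across time when the matrices vary slowly. Our jumps may be far larger than the noise. Vector sequences with sparse increments are studied by Ba et al. (2012), Richards et al. (2021) and the works reviewed by Vaswani and Zhan (2016). Their guarantees typically give a first or reference signal enough measurements to be recovered alone. Gao and Wang (2022) locate sparse changes in dense regression coefficients, using intervals longer than the dimension. We know of no earlier upper or lower bound at the scale $R^{1/3}r^{2/3}d$.

Several of our tools are borrowed. Reducing the error geometrically with fresh samples is common in matrix completion; see Hardt and Wootters (2014) and Kelner et al. (2023), who also avoid polynomial dependence on the condition number. Our rounding step adds diagonal constraints to the usual convex relaxation of projection matrices (Vu et al., 2013). The norm $\gamma$ below is a rescaled member of the local max norm family of Foygel et al. (2012). The metric median is the Nemirovsky–Yudin device (see Hsu and Sabato, 2016), and the nuclear norm step follows Koltchinskii et al. (2011). The main new ingredients are Lemma 2.2, its use at two rank levels within a Haar-type decomposition in time, and the lower bound construction.

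### 1.2 Article organization and notation

Section 2 gives the model and two convex tools. Section 3 presents the algorithm and the minimax bounds. Section 4 treats change-point estimation, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We assume $d=d_1\ge d_2$ and put $p=d_1d_2$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The largest Euclidean row norm is $\|\cdot\|_{2,\infty}$. With $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, the per-entry inner product and norm are

$$(A,A')=\langle A,A'\rangle/p,\qquad \|A\|=\|A\|_F/\sqrt p .$$

The orthogonal projections onto the column and row spaces of $A$ are $P_A$ and $Q_A$, and $P^\perp=I-P$. Sums of sets are Minkowski sums. The letters $C,c$ denote positive universal constants whose values may change.

## 2 Model setup and methodology

### 2.1 Model setup

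For $s\ge1$, let

$$\mathcal I_s=\Big\{A\in\mathbb R^{d_1\times d_2}:\ \max_a (P_A)_{aa}\le \frac s{d_1},\quad \max_b (Q_A)_{bb}\le \frac s{d_2}\Big\}.$$

A $\mu$-incoherent matrix of rank $k$ belongs to $\mathcal I_{\mu k}$. Every member of $\mathcal I_s$ has rank at most $s$, and $\mathcal I_s$ is closed under scalar multiplication. If $d_1=d_2$, then $\mathcal I_d$ contains all matrices.

Let $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=N$ be unknown integers. The deterministic sequence $\Theta_i$ is constant on each $(\tau_k,\tau_{k+1}]$. The $k$-th jump is $\Delta^*_k=\Theta_{\tau_k+1}-\Theta_{\tau_k}$, and its size is $\delta_k=\|\Delta_k^*\|$.

**Assumption A.** Let $1\le r\le R\le d_2$ and $B\ge\sigma>0$.

**(A.1) (Sampling and noise).** The matrix $X_i$ has a one in position $(a_i,b_i)$ and zeros elsewhere. The positions are uniformly distributed. The noise satisfies $\mathbb E\exp(x\epsilon_i)\le\exp(x^2\sigma^2/2)$ for all real $x$. All positions and noise variables are independent.

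**(A.2) (Incoherence).** For all $i$ and $k$, we have $\Theta_i\in\mathcal I_R$, $\|\Theta_i\|\le B$ and $\Delta_k^*\in\mathcal I_r$.

**(A.3) (Spacing).** $\tau_{k+1}-\tau_k\ge m$ for $0\le k\le K$.

Assumption (A.2) imposes no relation between different jumps and no bound on condition numbers. The bound $B$ enters only through a logarithm. We write

$$L=1+\log\frac{NB}{\sigma},\qquad \Psi=\frac{rd}{m}+\frac{Rd}{N}+\frac{Rr^2d^3}{m^3}. \tag{2.1}$$

### 2.2 Method

The error in an estimate of $\Theta_i$ can be concentrated on a few rows or columns. It then acts as very uneven noise when the next jump is estimated. We therefore need a completion step that uses only the Frobenius norm of this noise.

**Rounding.** Given $A$, let $S$ minimize $\operatorname{tr}\{A^\top(I-S)A\}$ subject to $0\preceq S\preceq I$ and $\max_aS_{aa}\le s/d_1$. Let $P$ project onto the eigenvectors of $S$ with eigenvalues at least $1/2$. Define $Q$ in the same way from $A^\top$ and $s/d_2$. Set $\Pi_s(A)=PAQ$.

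**Lemma 2.1.** *We have $\Pi_s(A)\in\mathcal I_{2s}$, and $\|\Pi_s(A)-\Theta\|\le3\|A-\Theta\|$ for every $\Theta\in\mathcal I_s$.*

**Convex enclosure.** Let $\gamma(H)=\min\{\|U\|_{2,\infty}\|V\|_F:H=UV^\top\}$. The condition $\gamma(H)\le x$ is equivalent to the existence of $S,S'$ with

$$\begin{pmatrix}S&H\\H^\top&S'\end{pmatrix}\succeq0,\qquad \max_aS_{aa}\le x,\qquad \operatorname{tr}S'\le x.$$

For $A\in\mathcal I_{2s}$, define the compact, convex and symmetric set

$$\mathcal K_s(A)=\Big\{H_1+H_2:\ P_A^\perp H_1Q_A^\perp=0,\ \ \|H_1\|\le1,\ \ \max\{\gamma(H_2),\gamma(H_2^\top)\}\le3\sqrt{sd}\Big\}.$$

**Lemma 2.2.** *Let $A\in\mathcal I_{2s}$.*

*(i) If $\Theta\in\mathcal I_s$ and $\|\Theta-A\|\le\varrho$, then $\Theta\in A+\varrho\,\mathcal K_s(A)$.*

*(ii) For any fixed positions $(a_i,b_i)$, any real weights $z_i$, and independent random signs $\chi_i$,*

$$\mathbb E\sup_{H\in\mathcal K_s(A)}\sum_i\chi_iz_iH_{a_ib_i}\le C\sqrt{sd\log(2d)}\,\|z\|_2 .$$

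Part (ii) holds however unevenly the weights are spread over the matrix. This is the property we need.

The *median* of $g$ matrices is the one among them that is the center of the smallest $\|\cdot\|$-ball containing more than half of them.

## 3 Multiscale incoherent completion algorithm

### 3.1 Method

Put

$$J=\lceil2L\rceil,\qquad g=\lceil40L\rceil,\qquad G=gJ(2J+1),\qquad n=\lfloor m/(96G)\rfloor .$$

The even residue classes modulo $2G$ divide the even indices into $G$ *groups*. Each step of the algorithm uses $g$ new groups. The odd indices are kept for Section 4.

Divide time into $T=\lfloor N/\ell\rfloor$ consecutive *cells* of length $\ell=12Gn\le m/8$. Divide each cell into six equal consecutive *blocks*, viewed as two consecutive triples. Every block has $n$ indices in each group. For a block $I$, a given group and a matrix $M$, define the gradient update

$$\mathcal G_I(M)=M+\frac pn\sum_{i\in I\cap\text{group}}\big(Y_i-\langle X_i,M\rangle\big)X_i .$$

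Algorithm 1 estimates a matrix in $\mathcal I_r$. Its input $Z(\cdot)$ is a rule that produces a noisy version of that matrix from the current iterate and one group.

**Algorithm 1: FIT$(Z,\theta)$**

1. Set $A=0$ and $\varrho=2B$.
2. While $\varrho>\theta$:
   - For each of $g$ new groups, project $Z(A)$ onto $A+\varrho\,\mathcal K_r(A)$.
   - Replace $A$ by $\Pi_r$ of the median of these projections, and halve $\varrho$.
3. Return $A$.

Each round of the main algorithm selects one block $I_t$ in each cell $t$. Let $F_t$ be the average of $\Theta_i$ over $I_t$, and put $\Delta_t=F_{t+1}-F_t$.

We decompose $F_t$ over time scales. Let $w=2^h$ be the largest power of two not exceeding $T/2$. Fix $t$. Let $\bar F_j$ be the average of $F_v$ over $2^j$ consecutive cells starting at $t$, going right if $t\le T/2$ and left otherwise. Then

$$F_t=\sum_{j=0}^hD_j,\qquad D_j=\bar F_j-\bar F_{j+1}\ \ (j<h),\qquad D_h=\bar F_h. \tag{3.1}$$

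Put $u_j=2^{j+1}$ for $j<h$, and $u_h=w$. We can write $D_j=\sum_vc_{jv}F_v$, where $c_{jv}=\pm1/u_j$ on $u_j$ consecutive cells and is zero elsewhere.

For $j<h$ these coefficients sum to zero. Summation by parts gives $D_j=\sum_vc'_{jv}\Delta_v$, where $c'_{jv}=-\sum_{v'\le v}c_{jv'}$. Fewer than $u_j$ of the $c'_{jv}$ are nonzero, and all satisfy $|c'_{jv}|\le1$. Algorithm 2 uses both representations.

**Algorithm 2: Multiscale incoherent completion**

*Require:* the data, the bounds $R,r,m,\sigma,B$, and universal constants $C_1,\dots,C_4\ge1$.

*Init:* $M_t=0$ for all $t$, $\eta=B$, and $\eta_*=C_4L^6\sigma\sqrt\Psi$.

While $\eta\ge\eta_*$, perform the following steps for all cells in parallel.

1. **Block selection.** For each of the four outer blocks $I$ of the two triples in cell $t$, compute
$$\widetilde M_I=M_t+\mathrm{FIT}\big(A\mapsto\mathcal G_I(M_t+A)-M_t,\ C_1\eta\big).$$
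Select the triple whose two estimates are closer to each other, and let $I_t$ be its middle block. Let $\widehat F_t$ be $\Pi_R$ of its left estimate. Put $\eta_1=9(C_1+1)\eta$.

2. **Jump estimation.** Write $Z_t=\mathcal G_{I_t}(\widehat F_t)$, recomputed for each new group. Put $\eta_2=C_2(\sigma+\eta)\sqrt{rdL/n}$. For $t<T$, compute
$$\widehat\Delta_t=\mathrm{FIT}(Z_{t+1}-Z_t,\ \eta_2).$$

3. **Multiscale update.** For each $j$, form
$$\mathcal C_j=\sum_vc_{jv}\big\{\widehat F_v+\eta_1\mathcal K_R(\widehat F_v)\big\}\ \cap\ \sum_vc'_{jv}\big\{\widehat\Delta_v+\eta_2\mathcal K_r(\widehat\Delta_v)\big\},$$
omitting the second set when $j=h$. For each of $g$ new groups, shared by all $t$ and $j$, solve
$$\min_{D\in\mathcal C_j}\ \frac12\Big\|D-\sum_vc_{jv}Z_v\Big\|_F^2+\lambda_j\|D\|_*,\qquad \lambda_j=C_3\sigma L\sqrt{\frac{pd}{u_jn}}. \tag{3.2}$$
Let $\widehat D_j$ be the median of the solutions, or zero if $\mathcal C_j$ is empty. Set $M_t=\sum_j\widehat D_j$.

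4. Halve $\eta$.

*Output:* $\widehat\Theta_i=M_t$ for $i$ in cell $t$, and $\widehat\Theta_i=M_T$ for $i>T\ell$.

The algorithm solves polynomially many semidefinite programs of polynomial size. As is customary, we treat these programs and the spectral decompositions as computed exactly.

### 3.2 Main results

Call $i$ *interior* if $|i-\tau_k|\ge m/8$ for all $1\le k\le K$. For $m\ge2$, every segment contains interior indices.

**Theorem 3.1 (Upper bound).** *There are universal constants $C_1,\dots,C_4,C,c$ such that the following holds. Suppose Assumption A holds and $L^{12}\Psi\le c$. With probability at least $1-N^{-4}$, Algorithm 2 satisfies*

$$\max_{i\ \mathrm{interior}}\ \frac{\|\widehat\Theta_i-\Theta_i\|_F^2}{d_1d_2}\le CL^{12}\sigma^2\Big(\frac{rd}{m}+\frac{Rd}{N}+\frac{Rr^2d^3}{m^3}\Big), \tag{3.3}$$

*and, in its last round,*

$$\max_{t<T}\|\widehat\Delta_t-\Delta_t\|^2\le\eta_2^2\le CL^4\sigma^2\frac{rd}{m}. \tag{3.4}$$

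The bound holds simultaneously for all segments. The next theorem shows that none of its three terms can be removed.

**Theorem 3.2 (Lower bound).** *Let $d\ge640$, $6\le r\le R\le d_2$, $rd\le m\le N$ and $N\ge Rd$. Let the noise be $N(0,\sigma^2)$, and suppose $B\ge\sigma$ and $B^2\ge C\sigma^2\Psi\log d$. For every estimator, there are a sequence satisfying Assumption A and an interior index $i$ such that*

$$\mathbb P\big(\|\widehat\Theta_i-\Theta_i\|^2\ge c\sigma^2\Psi\big)\ge\frac12 .$$

*This remains true if the estimator is given the change-points.*

Here $\Psi\le3d$. The requirement on $B$ is therefore met with $B/\sigma$ polynomial in $d$, in which case $L$ is of order $\log N$. Substituting into the two theorems gives the threshold.

**Corollary 3.1 (Cube-root law).** *Let $m_*=R^{1/3}r^{2/3}d$.*

*(i) Under Assumption A, if $m\ge CL^{12}m_*$ and $N\ge CL^{12}Rd$, then with probability at least $1-N^{-4}$ Algorithm 2 has squared error at most $\sigma^2$ at every interior index.*

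*(ii) Under the conditions of Theorem 3.2, every estimator has, for some admissible sequence and interior index, squared error at least $c\sigma^2(m_*/m)^3$ with probability at least $1/2$.*

Both proofs explain the exponent. We ignore logarithms in the following description.

For the upper bound, suppose the current error $\eta$ is at least $\sigma$, and consider a window of $u$ segments. Incoherence of the matrices limits the fraction of $\eta^2$ passed to the next round to $\sqrt{Rd/(um)}$. Incoherence of the jumps limits it to $\sqrt u\,rd/m$. The product of these two bounds is $(m_*/m)^{3/2}$, whatever $u$ is. Thus, when $m\gg m_*$, at least one of them is small at every scale.

For the lower bound, each jump can be estimated only to squared error $\sigma^2rd/m$. We arrange for these errors to cancel on most columns and to accumulate on a fraction $rd/m$ of them. Over $Rd/m$ segments, those columns receive too few observations to correct the accumulated error. Multiplying the three factors gives $\sigma^2Rr^2d^3/m^3$.

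**Remark 3.1.** The sequence that produces the third term starts and ends at the zero matrix, and the row spaces of its jumps are known. The threshold is therefore not caused by an unknown initial state.

## 4 Change-point estimation

### 4.1 Method

In the last round of Algorithm 2, flag $t$ if $\|\widehat\Delta_t\|>\eta_2$. Let $\widehat K$ be the number of maximal runs of consecutive flagged indices.

For a run beginning at $t$, put

$$\widetilde\Delta=\Pi_r(M_{t+2}-M_{t-1}),\qquad \widetilde\delta=\|\widetilde\Delta\|,\qquad \bar M=\tfrac12(M_{t+2}+M_{t-1}),\qquad \mathsf v=\sigma^2+2r^2\widetilde\delta^2 .$$

For odd $i$ in cells $t$ and $t+1$, define

$$U_i=\widetilde\delta^{-1}\langle X_i,\widetilde\Delta\rangle\big(Y_i-\langle X_i,\bar M\rangle\big).$$

Let $\widetilde U_i$ be $U_i$ clipped to $[-10\mathsf v/\widetilde\delta,\ 10\mathsf v/\widetilde\delta]$. The estimated change-point minimizes $\sum_{i\le\tau}\widetilde U_i$ over $\tau$ in these two cells. If a quantity above is undefined, the estimate is arbitrary.

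### 4.2 Main results

**Theorem 4.1.** *Suppose the conditions of Theorem 3.1 hold.*

*(i) If $\delta_k^2\ge CL^4\sigma^2rd/m$ for all $k$, then $\widehat K=K$ with probability at least $1-N^{-4}$.*

*(ii) If $\delta_k^2\ge CL^{12}\sigma^2\Psi$ for all $k$, then for every $x\ge1$, with probability at least $1-N^{-4}-2K\exp(-x)$,*

$$\widehat K=K\qquad\text{and}\qquad|\widehat\tau_k-\tau_k|\le Cx\Big(\frac{\sigma^2}{\delta_k^2}+r^2\Big),\quad k=1,\dots,K.$$

The localization error depends on neither $d$ nor $R$. Both of its terms arise even when the matrices are known. Under Gaussian noise, one observation carries Kullback–Leibler information $\delta_k^2/(2\sigma^2)$ about its regime. Also, a member of $\mathcal I_r$ can be supported on about a fraction $r^{-2}$ of the entries.

## 5 Conclusion

Matrix completion with change-points has a spacing threshold of $R^{1/3}r^{2/3}d$, up to logarithmic factors. Above it, a polynomial-time algorithm attains the minimax rate to within such factors, although the segments may be much too short to complete separately. Below it, every estimator amplifies the noise.

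Several questions remain. The logarithmic factors have not been optimized, and the algorithm needs bounds on $R,r,m,\sigma$ and $B$. Its semidefinite programs are far more expensive than proximal updates. Below the threshold we prove only a lower bound. The exact rate there, and the threshold for exact recovery from noiseless entries, are left open.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6** 170–176.

Ba, D., Babadi, B., Purdon, P. and Brown, E. (2012). Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization. In *Advances in Neural Information Processing Systems*.

Candès, E. and Recht, B. (2009). Exact matrix completion via convex optimization. *Foundations of Computational Mathematics* **9** 717–772.

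Chen, Y., Chi, Y., Fan, J., Ma, C. and Yan, Y. (2020). Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM Journal on Optimization* **30** 3098–3121.

Chen, Z., Yang, Y. and Yao, F. (2023). Dynamic matrix recovery. arXiv:2305.10524.

Foygel, R., Srebro, N. and Salakhutdinov, R. (2012). Matrix reconstruction with the local max norm. In *Advances in Neural Information Processing Systems*.

Gao, F. and Wang, T. (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.

Hardt, M. and Wootters, M. (2014). Fast matrix completion without the condition number. In *Conference on Learning Theory*.

Hariri, E. (2026). Optimal matrix completion. arXiv:2611.40571.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* **17** 1–40.

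Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time. In *IEEE Symposium on Foundations of Computer Science*.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics* **39** 2302–2329.

Liu, B., Liu, Y., Liu, Z. and Zhang, L. (preprint). Optimized accelerated algorithms for large-scale dynamic low-rank matrix recovery.

Richards, D., Negahban, S. and Rebeschini, P. (2021). Distributed machine learning with sparse heterogeneous data. In *Advances in Neural Information Processing Systems*. arXiv:1912.01417.

Shi, L., Wang, G. and Zou, C. (2024). Low-rank matrix estimation in the presence of change-points. *Journal of Machine Learning Research* **25** 1–71.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* **8** 1–230.

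Vaswani, N. and Zhan, J. (2016). Recursive recovery of sparse signal sequences from compressive measurements: A review. arXiv:1602.04518.

Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. In *Advances in Neural Information Processing Systems*.

Xu, L. and Davenport, M. (2016). Dynamic matrix recovery from incomplete observations under an exact low-rank constraint. In *Advances in Neural Information Processing Systems*.

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X. and Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

## Appendix A: Auxiliary results

### A.1 Proof of Lemma 2.1

By construction, $P\preceq2S$ and $P^\perp\preceq2(I-S)$. The first inequality and its analogue for $Q$ give $PAQ\in\mathcal I_{2s}$.

The matrix $P_\Theta$ is feasible in the program defining $S$. Hence

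$$\|P^\perp A\|_F^2\le2\operatorname{tr}\{A^\top(I-S)A\}\le2\|P_\Theta^\perp A\|_F^2\le2\|A-\Theta\|_F^2 .$$

The same bound holds for $AQ^\perp$. The two terms of $A-PAQ=P^\perp A+PAQ^\perp$ are orthogonal, so $\|A-PAQ\|\le2\|A-\Theta\|$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 2.2

(i) Put $H_2=P_A^\perp(\Theta-A)Q_A^\perp$ and $H_1=\Theta-A-H_2$. Then $H_1$ is the orthogonal projection of $\Theta-A$ onto $\mathcal T=\{H:P_A^\perp HQ_A^\perp=0\}$, so $\|H_1\|\le\varrho$. Since $AQ_A^\perp=0$,

$$H_2=(P_A^\perp P_\Theta)(\Theta Q_A^\perp),\qquad\|\Theta Q_A^\perp\|_F\le\sqrt p\,\varrho .$$

Each row of $P_A^\perp P_\Theta=P_\Theta-P_AP_\Theta$ has norm at most $(1+\sqrt2)\sqrt{s/d_1}$. Thus $\gamma(H_2)\le3\sqrt{sd}\,\varrho$. Transposing the argument gives the same bound for $H_2^\top$.

(ii) Discard the zero weights and put $W=\sum_i\chi_iz_iX_i$. Let $\mathcal P_{\mathcal T}$ be the orthogonal projection onto $\mathcal T$. We have $\|\mathcal P_{\mathcal T}X_i\|_F^2\le2s/d_1+2s/d_2$. The expected supremum over $H_1$ is therefore

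$$\sqrt p\ \mathbb E\|\mathcal P_{\mathcal T}W\|_F\le2\sqrt{sd}\,\|z\|_2 .$$

For $H_2$, define $\alpha_a^2=\sum_{i:a_i=a}z_i^2$ and $\beta_b^2=\sum_{i:b_i=b}z_i^2$. Assign each observation to its row or its column, whichever has the larger weight. This gives $W=\operatorname{diag}(\alpha)W_1+W_2\operatorname{diag}(\beta)$, where

$$W_1=\sum_{i:\,\alpha_{a_i}\ge\beta_{b_i}}\chi_i\frac{z_i}{\alpha_{a_i}}X_i,\qquad W_2=\sum_{i:\,\alpha_{a_i}<\beta_{b_i}}\chi_i\frac{z_i}{\beta_{b_i}}X_i .$$

Each denominator equals $\max(\alpha_{a_i},\beta_{b_i})$. So in both sums, the squared coefficients add up to at most one along every row and every column.

We use the inequality (Tropp, 2015, Theorem 4.1.1)

$$\mathbb E\Big\|\sum_i\chi_iA_i\Big\|_{op}\le\Big[2\log(d_1+d_2)\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|_{op},\Big\|\sum_iA_i^\top A_i\Big\|_{op}\Big\}\Big]^{1/2}, \tag{A.1}$$

valid for fixed $d_1\times d_2$ matrices $A_i$. It shows that $W_1$ and $W_2$ have expected operator norm at most $\sqrt{2\log(2d)}$. For a factorization $H_2=UV^\top$ attaining $\gamma(H_2)$,

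$$\langle\operatorname{diag}(\alpha)W_1,H_2\rangle\le\|W_1\|_{op}\|\operatorname{diag}(\alpha)U\|_F\|V\|_F\le\|W_1\|_{op}\|z\|_2\,\gamma(H_2).$$

Likewise, $\langle W_2\operatorname{diag}(\beta),H_2\rangle\le\|W_2\|_{op}\|z\|_2\,\gamma(H_2^\top)$. Adding the three bounds proves (ii). ∎

### A.3 Sampling errors, medians and Algorithm 1

In this subsection $N\ge d$, so that $\log(2d)\le L$. For an index set $I$, fixed signs $\iota_i$, and fixed matrices $E_i$ with $\|E_i\|\le\nu$, put

$$\xi=\frac1{|I|}\sum_{i\in I}\iota_i\big(p\langle X_i,E_i\rangle X_i-E_i\big),\qquad\zeta=\frac p{|I|}\sum_{i\in I}\iota_i\epsilon_iX_i .$$

**Lemma A.1.** *For a fixed $A\in\mathcal I_{2s}$,*

$$\mathbb E\sup_{H\in\mathcal K_s(A)}(\xi,H)\le C\nu\sqrt{\frac{sdL}{|I|}},\qquad\mathbb E\sup_{H\in\mathcal K_s(A)}(\zeta,H)\le C\sigma\sqrt{\frac{sdL}{|I|}} .$$

*If $|I|\ge dL$, then also $\mathbb E\|\zeta\|_{op}\le C\sigma L\sqrt{pd/|I|}$.*

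*Proof.* Both sums have independent centered terms. Symmetrize and condition on the observations. Apply Lemma 2.2(ii) with $z_i=\langle X_i,E_i\rangle$ or $z_i=\epsilon_i$. The first two bounds follow because $\mathbb Ez_i^2\le\nu^2$ or $\mathbb Ez_i^2\le\sigma^2$, respectively.

For the last bound, symmetrize and apply the matrix inequality (A.1). The maximum in that inequality is at most $\max_i\epsilon_i^2$ times the largest number of observations in a row or column. These two factors are independent. Their expectations are at most $C\sigma^2L$ and $C(|I|/d_2+L)\le C|I|/d_2$. ∎

**Lemma A.2.** *Suppose $g$ independent matrices each lie within distance $x$ of $\Theta$ with probability at least $3/4$. Then their median lies within $3x$ of $\Theta$, except with probability at most $\exp(-g/8)\le N^{-5}$.*

*Proof.* By Hoeffding's inequality, more than half lie within $x$ of $\Theta$, outside an event of the stated probability. The ball defining the median then has radius at most $2x$ and contains one of those matrices. ∎

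Put $\omega=\sqrt{rdL/n}$.

**Lemma A.3.** *Let $\Delta\in\mathcal I_r$ with $\|\Delta\|\le2B$. Suppose that for every fixed $A\in\mathcal I_{2r}$ and every new group, $Z(A)=\Delta+\Gamma+W$, where*

$$\|\Gamma\|\le\beta,\qquad\mathbb E\sup_{H\in\mathcal K_r(A)}(W,H)\le C_0\,\omega\,(\nu+\|A-\Delta\|).$$

*Suppose $\omega\le c$ and $\theta\ge C(\beta+\omega\nu)$, where $c,C$ depend only on $C_0$. Then $\mathrm{FIT}(Z,\theta)$ belongs to $\mathcal I_{2r}$ and lies within $\theta$ of $\Delta$, except with probability at most $N^{-5}$ per iteration.*

*Proof.* We show by induction that $\|A-\Delta\|\le\varrho$. This holds initially. Condition on the earlier groups. By Lemma 2.2(i), $\Delta$ lies in the convex set onto which we project.

Let $H$ be one projection minus $\Delta$. Then $H\in2\varrho\,\mathcal K_r(A)$ and $\|H\|^2\le(\Gamma+W,H)$. By Markov's inequality, with probability at least $3/4$,

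$$\|H\|^2\le\beta\|H\|+8C_0\,\omega\varrho(\nu+\varrho).$$

Since $\varrho>\theta$, the assumptions give $\|H\|\le\varrho/18$. Lemmas A.2 and 2.1 each multiply this by three. The next iterate is therefore within $\varrho/2$ of $\Delta$. ∎

## Appendix B: Proof of Theorem 3.1

**Parameters.** Put $\psi=L^6\sqrt\Psi$ and $\Omega=\sqrt{RdL/n}$. The hypothesis says that $\psi$ is small. It implies $N\ge d$, $n\asymp m/L^3$ and $w\asymp N/m$. Consequently,

$$L^{3/2}\omega+L^{1/2}\frac{\Omega}{\sqrt w}+\Omega\omega^2+\frac Ln\le C\psi. \tag{B.1}$$

In particular, $\omega$ is small and $n\ge dL$. We choose $C_1,C_2,C_3,C_4$ in this order, and then take the bound on $\psi$ small enough. We may assume

$$\sigma/\sqrt N\le\omega\sigma\le\eta_*=C_4\psi\sigma\le\sigma .$$

There is thus at least one round and at most $J$ rounds. Every call of FIT has at most $J$ iterations, so $G$ groups suffice.

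Since $h+1\le J$, the algorithm computes at most $6TJ^2\le N$ medians. At each step we condition on the earlier groups and assume that the earlier claims hold. Each median about which we make a claim fails with conditional probability at most $N^{-5}$. The total failure probability is therefore at most $N^{-4}$.

**Induction hypothesis.** At the start of a round, each $M_t$ is within $\eta$ of some matrix $F_t^{\rm old}$ in the convex hull of the $\Theta_i$ in cell $t$. This holds initially because $\|\Theta_i\|\le B$. We show that the round produces $\|M_t-F_t\|\le\eta/2$.

**Step 1: block selection.** A cell contains at most one change. Consider an outer block $I$ on which $\Theta_i$ has a constant value $\Theta$. Then $\Delta=\Theta-F_t^{\rm old}$ is zero or a multiple of one jump, so $\Delta\in\mathcal I_r$ and $\|\Delta\|\le2B$. Moreover,

$$\mathcal G_I(M_t+A)-M_t=\Delta+(F_t^{\rm old}-M_t)+\xi+\zeta,$$

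where $\xi$ is formed from $E_i=\Theta-M_t-A$. These matrices have norm at most $\eta+\|A-\Delta\|$.

By Lemma A.1, Lemma A.3 applies with $\beta=\eta$ and $\nu=\sigma+\eta$. Since $\omega\sigma\le\eta$, the tolerance $C_1\eta$ is admissible for large $C_1$. We obtain

$$\|\widetilde M_I-\Theta\|\le\eta':=(C_1+1)\eta .$$

One of the two triples contains no change. Its two estimates are within $2\eta'$ of each other, and so the same holds for the selected triple.

Let $i\in I_t$. At least one outer block of the selected triple has the constant value $\Theta_i$. Hence the left estimate is within $3\eta'$ of $\Theta_i$. Lemma 2.1 gives

$$\widehat F_t\in\mathcal I_{2R},\qquad\|\widehat F_t-\Theta_i\|\le\eta_1\quad\text{for all }i\in I_t. \tag{B.2}$$

By Lemma 2.2(i) and convexity,

$$F_t\in\widehat F_t+\eta_1\mathcal K_R(\widehat F_t). \tag{B.3}$$

**Step 2: jump estimation.** If $I_t$ contains a jump, (B.2) bounds its size by $2\eta_1$. The proportion of indices before that jump differs by at most $1/n$ between $I_t$ and its intersection with any group. Therefore

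$$Z_t=F_t+\Gamma_t+\xi_t+\zeta_t,\qquad\|\Gamma_t\|\le2\eta_1/n, \tag{B.4}$$

where $\xi_t$ is formed from the matrices $E_i=\Theta_i-\widehat F_t$, of norm at most $\eta_1$.

Two consecutive cells contain at most one change, so $\Delta_t\in\mathcal I_r$ and $\|\Delta_t\|\le2B$. Apply Lemma A.3 with $\beta=4\eta_1/n\le4\omega\eta_1$ and $\nu=\sigma+\eta_1$. For large $C_2$, it gives

$$\|\widehat\Delta_t-\Delta_t\|\le\eta_2=C_2\,\omega(\sigma+\eta),\qquad\Delta_t\in\widehat\Delta_t+\eta_2\mathcal K_r(\widehat\Delta_t). \tag{B.5}$$

**Step 3: one scale.** Fix $t$, $j$ and one new group. By (B.3) and (B.5), $D_j\in\mathcal C_j$. By (B.4),

$$\sum_vc_{jv}Z_v=D_j+\Gamma+\xi+\zeta,\qquad\|\Gamma\|\le2\eta_1/n,$$

where $\xi$ and $\zeta$ are as in Lemma A.1 with $|I|=u_jn$ and $\nu=\eta_1$.

Let $D_j+H$ solve (3.2). Its optimality condition gives

$$\|H\|_F^2\le\langle\Gamma+\xi+\zeta,H\rangle+\lambda_j\big(\|D_j\|_*-\|D_j+H\|_*\big). \tag{B.6}$$

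Since both $D_j$ and $D_j+H$ belong to $\mathcal C_j$,

$$H\in2\eta_1\sum_v|c_{jv}|\,\mathcal K_R(\widehat F_v),\qquad\text{and, for }j<h,\qquad H\in2\eta_2\sum_v|c'_{jv}|\,\mathcal K_r(\widehat\Delta_v).$$

These sets are determined by the earlier groups. The supremum of a linear function over a Minkowski sum is the sum of the suprema. Also, $\sum_v|c_{jv}|=1$ and $\sum_v|c'_{jv}|\le u_j$.

Apply Lemma A.1 to each summand, and then Markov's inequality to each of the two sums and to $\|\zeta\|_{op}$. For large $C_3$, with probability at least $3/4$, we have $\|\zeta\|_{op}\le\lambda_j$ and

$$(\xi,H)\le C\eta\,y_j,\qquad y_j=\begin{cases}\min\big\{\eta\,\Omega\,u_j^{-1/2},\ \ \omega^2(\sigma+\eta)\,u_j^{1/2}\big\},&j<h,\\[2pt] \eta\,\Omega\,w^{-1/2},&j=h.\end{cases} \tag{B.7}$$

To handle $\zeta$, let $k_j=\operatorname{rank}(D_j)$. Put $H''=P_{D_j}^\perp HQ_{D_j}^\perp$ and $H'=H-H''$. Then $\operatorname{rank}(H')\le2k_j$ and

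$$\|D_j+H\|_*\ge\|D_j\|_*+\|H''\|_*-\|H'\|_* .$$

It follows that

$$\langle\zeta,H\rangle+\lambda_j\big(\|D_j\|_*-\|D_j+H\|_*\big)\le2\lambda_j\|H'\|_*\le2\lambda_j\sqrt{2k_j}\,\|H\|_F .$$

Substitute this and (B.7) into (B.6), and divide by $p$. Solving the quadratic inequality gives

$$\|H\|\le C\Big\{\frac\eta n+\sigma L\sqrt{\frac{k_jd}{u_jn}}+\sqrt{\eta\,y_j}\Big\}. \tag{B.8}$$

By Lemma A.2, $\|\widehat D_j-D_j\|$ satisfies the same bound with three times the constant.

**Step 4: summing the scales.** For $j<h$, the representation of $D_j$ through the increments gives $k_j\le u_jr$. The matrix $D_h$ is one true matrix plus a linear combination of at most $w$ jumps, so $k_h\le R+wr$.

For positive $x,x'$, split the sum at $u=x/x'$ to get

$$\sum_{u=1,2,4,\dots}\min\{xu^{-1/2},\,x'u^{1/2}\}^{1/2}\le C(xx')^{1/4}.$$

Use this with (3.1), (B.7) and (B.8). The updated estimate satisfies

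$$\|M_t-F_t\|\le C\Big\{\frac{L\eta}n+\sigma L^{3/2}\omega+\sigma L^{1/2}\frac\Omega{\sqrt w}+\eta\Big(\frac\Omega{\sqrt w}\Big)^{1/2}+\eta^{3/4}\big[\Omega\omega^2(\sigma+\eta)\big]^{1/4}\Big\}.$$

By (B.1) and $\psi\sigma\le\eta/C_4$, the right side is at most

$$C\eta\big\{\psi^{1/2}+C_4^{-1}+(C_4^{-1}+\psi)^{1/4}\big\}.$$

The constant $C$ here does not depend on $C_4$. The expression is at most $\eta/2$ for large $C_4$ and small $\psi$. This completes the induction.

**Conclusion.** At termination, $\|M_t-F_t\|\le\eta_*$ for all $t$. If $i$ is interior, the cell assigned to it lies in its segment. Hence $F_t=\Theta_i$, which proves (3.3). In the last round $\eta<2\eta_*\le2\sigma$, so (B.5) proves (3.4). ∎

## Appendix C: Proof of Theorem 3.2

For a power of two $q\le a$, let $\mathsf H_{a,q}$ be the $a\times q$ matrix obtained by cyclically repeating the rows of a $q\times q$ Hadamard matrix. Its entries are $\pm1$, and

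$$\tfrac a2I\preceq\mathsf H_{a,q}^\top\mathsf H_{a,q}\preceq2aI .$$

The *leverages* of a subspace are the diagonal entries of its orthogonal projection. They cannot increase on passing to a smaller subspace. For a matrix $V$ of full column rank, the leverages of its column space are at most $\|V\|_{2,\infty}^2/\lambda_{\min}(V^\top V)$.

### C.1 A Gaussian prior

All three constructions have the form $\Theta_i=AV_i^\top$. The matrices $V_i\in\mathbb R^{d_2\times q}$ are fixed and known, and

$$A=\Lambda\,\mathsf H_{d,q}+\alpha\,\Xi,\qquad\Lambda=15\alpha\sqrt{\log d},$$

where $\Xi$ has independent standard normal entries.

Let $\mathcal E$ be the event that all entries of $\Xi$ have magnitude at most $3\sqrt{\log d}$ and $\|\Xi\|_{op}\le3\sqrt d$. Standard Gaussian tail bounds give $\mathbb P(\mathcal E)\ge0.9$. On $\mathcal E$, the entries of $A$ have magnitude at most $1.2\Lambda$, and its singular values lie in $[\Lambda\sqrt d/2,\ 2\Lambda\sqrt d]$. Therefore, on $\mathcal E$:

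- **(P1)** Any $s$ columns of $A$ span a space with leverages at most $6s/d$.
- **(P2)** $\|AV^\top\|^2\le C\alpha^2\log d\cdot\|V\|_F^2/d_2$ for every $V$.

Let $v_i$ be row $b_i$ of $V_i$. We designate a fixed set of pairs (time, column) as *hidden*. Observation $i$ is hidden if $(i,b_i)$ is in this set, and *visible* otherwise.

**Lemma C.1.** *Suppose that $V_{i_0}^\top V_{i_0}\succeq fd_2I$ for some $f>0$, and that*

$$\mathbb E\,\#\{i\text{ hidden}\}\le\frac{dq}{20},\qquad\mathbb E\sum_{i\text{ visible}}\|v_i\|_2^2\le\frac{dq\,\sigma^2}{10\alpha^2}. \tag{C.1}$$

*Then for every estimator there is a value of $A$ in $\mathcal E$ for which*

$$\mathbb P\big(\|\widehat\Theta_{i_0}-\Theta_{i_0}\|^2\ge fq\alpha^2/16\big)\ge1/2 .$$

*Proof.* Put $D=dq$. Given the positions, the data follow a Gaussian linear model for $\operatorname{vec}(A)\in\mathbb R^D$. Its design vectors $x_i$ satisfy $\|x_i\|_2=\|v_i\|_2$. The posterior is Gaussian with covariance

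$$\Sigma=\Big(\alpha^{-2}I+\sigma^{-2}\sum_ix_ix_i^\top\Big)^{-1}\preceq\alpha^2I .$$

By Markov's inequality, with probability at least $0.8$ there are at most $D/2$ hidden observations and the visible sum in (C.1) is at most $D\sigma^2/\alpha^2$. Work on this event.

Choose an orthonormal basis $o_1,\dots,o_{D'}$ of the space orthogonal to the hidden design vectors. Then $D'\ge D/2$ and $\sum_jo_j^\top\Sigma^{-1}o_j\le2D/\alpha^2$. Two applications of the Cauchy–Schwarz inequality give

$$\operatorname{tr}\Sigma\ge\sum_j\frac1{o_j^\top\Sigma^{-1}o_j}\ge\frac{(D')^2}{2D/\alpha^2}\ge\frac{D\alpha^2}8 .$$

Among balls of a given radius, the one centered at the mean has the largest Gaussian probability (Anderson, 1955). Thus, by Chebyshev's inequality, every estimator $\widehat A$ satisfies

$$\mathbb P\big(\|\widehat A-A\|_F^2\le\tfrac12\operatorname{tr}\Sigma\ \big|\ \text{data}\big)\le\frac{8\operatorname{tr}(\Sigma^2)}{(\operatorname{tr}\Sigma)^2}\le\frac{64}D\le0.1 .$$

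Take $\widehat A=\widehat\Theta_{i_0}V_{i_0}(V_{i_0}^\top V_{i_0})^{-1}$. Then $\|\widehat\Theta_{i_0}-\Theta_{i_0}\|^2\ge f\|\widehat A-A\|_F^2/d$. So with joint probability at least $0.6$, the event $\mathcal E$ holds and the error is at least $fq\alpha^2/16$. Averaging over the prior proves the lemma. ∎

### C.2 The parameter-counting terms

For the term $Rd/N$, take a power of two $q\in(R/12,R/6]$ and set $V_i=\mathsf H_{d_2,q}$ for all $i$. Let no observation be hidden, and put $\alpha^2=\sigma^2d/(10N)$. Then (C.1) holds, and we may take $f=1/2$. By (P1), (P2) and the condition on $B$, Assumption A holds on $\mathcal E$. Lemma C.1 gives the bound $c\sigma^2Rd/N$.

If $N<2m$, this also bounds the term $rd/m$. Otherwise, take a power of two $q\in(r/12,r/6]$. Set $V_i=\mathsf H_{d_2,q}$ for $i\le m$ and $V_i=0$ afterwards. Put $\alpha^2=\sigma^2d/(10m)$, and take $i_0$ in the middle of the first segment. The same argument gives $c\sigma^2rd/m$.

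### C.3 The accumulation term

If $m>Rd/200$, then $Rr^2d^3/m^3\le200(rd/m)^2\le200\,rd/m$, and there is nothing more to prove. Assume $m\le Rd/200$.

Choose powers of two $s$ and $u$ with

$$\frac r{12}<s\le\frac r6,\qquad\frac{Rd}{400m}<u\le\frac{Rd}{200m}.$$

Put $q=us$ and $y=\lceil d_2/R\rceil\le2d_2/R$. Since $m\ge rd$, we have $q\le R/1200$ and $qy\le d_2/600$.

Define two matrices with $d_2$ rows and disjoint row supports.

- The matrix $W$ has $q$ columns. Its first $qy$ rows form $\mathsf H_{qy,q}$, and its other rows vanish. Thus $W^\top W=qyI$.
- The matrix $V$ has $s$ columns. Its first $qy$ rows vanish, and its other rows form $\mathsf H_{d_2-qy,\,s}$. Thus $V^\top V\succeq(d_2/4)I$.

Split $W=[W_1,\dots,W_u]$ and $A=[A_1,\dots,A_u]$ into groups of $s$ columns. Define $\Phi_0=0$ and

$$\Phi_{2j}=\sum_{l\le j}A_lW_l^\top,\qquad\Phi_{2j-1}=\Phi_{2j}+A_jV^\top,\qquad j=1,\dots,u.$$

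Let the segments take the values

$$\Phi_0,\ \Phi_1,\ \dots,\ \Phi_{2u},\ \Phi_{2u-1},\ \dots,\ \Phi_0 .$$

Each segment has length $m$, except that the last continues to time $N$. This is possible because $(4u+1)m\le Rd/40\le N$. Put $\alpha^2=\sigma^2d/(20m)$.

*The jumps belong to $\mathcal I_r$ on $\mathcal E$.* Up to sign, they are $A_j(V+W_j)^\top$ and $A_jV^\top$. By (P1), their column spaces have leverages at most $6s/d\le r/d$. The rows of $V$ and of $V+W_j$ have squared norm at most $s$, and both Gram matrices dominate $(d_2/4)I$. Hence their row spaces have leverages at most $4s/d_2\le r/d_2$.

*The matrices belong to $\mathcal I_R$ on $\mathcal E$.* Their column spaces have leverages at most $6q/d\le R/d$. Their row spaces lie in the span of the columns of $W$ and $V$. This span has leverage $1/y\le R/d_2$ on the first $qy$ coordinates, and at most $4s/d_2\le R/d_2$ on the others.

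*The norm bound holds on $\mathcal E$.* By (P2),

$$\|\Phi_j\|^2\le C\alpha^2\log d\,\Big(s+\frac{q^2y}{d_2}\Big)\le C\sigma^2\Psi\log d\le B^2 .$$

*Condition (C.1) holds.* Declare an observation hidden if it falls in the first $qy$ columns during a segment other than the first or last. The expected number of hidden observations is at most

$$4um\,\frac{qy}{d_2}\le\frac{8umq}R\le\frac{dq}{25}.$$

A visible observation has $v_i=0$ unless it lies in one of the $2u$ segments whose value has an odd subscript. In those segments $\|v_i\|_2^2=s$. The visible sum is therefore at most $2ums=2mq=dq\sigma^2/(10\alpha^2)$.

Take $i_0$ in the middle of the segment with value $\Phi_{2u}=AW^\top$. Lemma C.1 applies with $f=qy/d_2\ge q/R$. It gives an error of at least

$$\frac{q^2\alpha^2}{16R}\ge\frac cR\Big(\frac{Rdr}m\Big)^2\frac{\sigma^2d}m=c\,\sigma^2\frac{Rr^2d^3}{m^3}.$$

The largest of the three lower bounds is at least $c\sigma^2\Psi$. In each construction the change-points are fixed, so revealing them does not help the estimator. ∎

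## Appendix D: Proof of Theorem 4.1

Work on the event of Appendix B. It depends only on the even observations.

(i) Let $t_k$ be the cell containing $\tau_k$. Since $m\ge8\ell$, the $t_k$ are at least eight apart and lie in $[8,T-7]$. We have $\Delta_t=0$ unless $t\in\{t_k-1,t_k\}$ for some $k$. Moreover,

$$\Delta_{t_k-1}+\Delta_{t_k}=\Delta_k^* .$$

By (3.4), no index outside these pairs is flagged. The hypothesis gives $\delta_k>4\eta_2$. So one increment in each pair has norm greater than $2\eta_2$, and its index is flagged. Hence $\widehat K=K$, and the $k$-th run begins at some $t\in\{t_k-1,t_k\}$.

(ii) For a large constant, the hypothesis implies that of (i) and also gives $\delta:=\delta_k\ge100\eta_*$. Cells $t-1$ and $t+2$ lie in the segments immediately before and after $\tau_k$. By Lemma 2.1, $\|\widetilde\Delta-\Delta_k^*\|\le6\eta_*$. Therefore

$$0.94\,\delta\le\widetilde\delta\le1.06\,\delta,\qquad(\widetilde\Delta/\widetilde\delta,\ \Delta_k^*)\ge0.88\,\delta .$$

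For $i$ in the two scanned cells, $\Theta_i-\bar M=\pm\Delta_k^*/2+E$ with $\|E\|\le\delta/100$. The sign is positive exactly when $i>\tau_k$. Since $\widetilde\Delta\in\mathcal I_{2r}$, every entry of $\widetilde\Delta$ has magnitude at most

$$\sqrt{2r/d_1}\,\sqrt{2r/d_2}\,\|\widetilde\Delta\|_F=2r\widetilde\delta .$$

Condition on the even observations. The $U_i$ are independent. Their means are at most $-0.43\delta$ before the change and at least $0.43\delta$ after it. Their second moments satisfy

$$\mathbb EU_i^2\le\sigma^2+4r^2(0.51\delta)^2\le\mathsf v .$$

Put $\lambda=\widetilde\delta/(10\mathsf v)$. Clipping at $1/\lambda$ changes each mean by at most $\lambda\mathsf v\le0.106\delta$. Since $\exp(-z)\le1-z+z^2$ for $|z|\le1$, we have, for $i>\tau_k$,

$$\mathbb E\exp(-\lambda\widetilde U_i)\le1-0.3\lambda\delta+\lambda^2\mathsf v\le\exp(-c\delta^2/\mathsf v).$$

Let $S_j$ be the sum of the first $j$ clipped scores after $\tau_k$. Then $\exp(-\lambda S_j+cj\delta^2/\mathsf v)$ is a nonnegative supermartingale starting at one. Its maximal inequality gives

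$$\mathbb P(S_j\le0\text{ for some }j\ge j_0)\le\exp(-cj_0\delta^2/\mathsf v).$$

The event $\widehat\tau_k\ge\tau_k+2j_0$ implies the event on the left. The same argument with reversed time and signs bounds the probability that $\widehat\tau_k\le\tau_k-2j_0$.

Finally, $\mathsf v/\delta^2\le C(\sigma^2/\delta^2+r^2)$. Take $j_0=\lceil x\mathsf v/(c\delta^2)\rceil$ and apply a union bound over $k$. ∎
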